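# The Time Complexity of Penalty-Based Bilevel Optimization with Inequality Constraints: Conditional Optimality of the $\epsilon^{-1.5}$ Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Penalty-based gradient descent drives the squared gradient of a bilevel penalty function below $\epsilon$ in $\mathcal O(\gamma/\epsilon)$ iterations. For the usual penalty $\gamma=\epsilon^{-0.5}$, this is $\mathcal O(\epsilon^{-1.5})$. Jiang, Xiao and Chen asked whether the factor $\gamma$ can be removed when the lower level has constraints. We study running time on explicitly given problems, which oracle lower bounds cannot settle. Our problems have a linear upper level, a lower level that projects onto the nonnegative orthant, and data of norm at most one. Assuming sub-exponentially secure indistinguishability obfuscation and injective pseudorandom generators, we prove that a polynomial improvement over $\gamma/\epsilon$ exists if and only if the iteration of arbitrary Boolean circuits can be fast-forwarded. If the randomized Strong Exponential Time Hypothesis also holds, then for no $\eta>0$ does any algorithm run in time $\epsilon^{-1.5+\eta}$ times a polynomial in the input length. The main step is an unconditional reduction that encodes almost $\gamma/\epsilon$ steps of a verifiable computation in a problem of polylogarithmic overhead. We also show, unconditionally, that for fixed $\epsilon$ these problems can be solved with $\mathcal O(\gamma^{1-\epsilon/257})$ gradient calls in any dimension.**

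***Index Terms*—bilevel optimization, penalty, lower bounds, fine-grained complexity**

## I. Introduction

Bilevel optimization (BLO) minimizes an upper-level (UL) objective $f$ at the solution of a lower-level (LL) problem:

$$\min_x\ \phi(x):=f(x,y^*(x)),\qquad y^*(x):=\arg\min_{y\in\mathcal Y(x)}g(x,y).\tag{1}$$

Here $g(x,\cdot)$ is strongly convex, and $\mathcal Y(x)$ is defined by inequalities that may involve $x$. Penalty methods avoid differentiating $y^*$ by working with

$$F_\gamma(x):=\min_{y\in\mathcal Y(x)}\{f(x,y)+\gamma g(x,y)\}-\gamma\min_{y\in\mathcal Y(x)}g(x,y).\tag{2}$$

We call $x$ *$\epsilon$-stationary* if $\|\nabla F_\gamma(x)\|^2\le\epsilon$. Under standard regularity conditions $F_\gamma$ is $\mathcal O(\gamma)$-smooth, so Penalty-Based Gradient Descent (PBGD) takes $\mathcal O(\gamma/\epsilon)$ iterations [18], [21], [23]. The customary choice $\gamma=\epsilon^{-0.5}$ gives $\mathcal O(\epsilon^{-1.5})$. Without LL constraints, the rate improves to $\tilde{\mathcal O}(\epsilon^{-1})$ [6].

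Jiang, Xiao and Chen [16] asked for the same improvement under constraints. They proposed to obtain it from a smoothness bound independent of $\gamma$; see also [17]. That bound fails where the active set changes (Example 1). Its failure does not exclude a faster method, since an algorithm could track active sets, take Newton steps, solve convex subproblems, or reformulate the problem. This leaves the question:

**(Q):** *Can any algorithm that sees the entire problem improve the exponent $1.5$, if it may pay an arbitrary polynomial factor in the size of the problem?*

We give a negative answer under standard cryptographic and complexity assumptions.

**TABLE I: Comparison of results**

| Source | Problem | Resource | Result |
|---|---|---|---|
| [18], [21], [23] | constrained LL | outer iterations | $\mathcal O(\gamma/\epsilon)$ |
| [6] | unconstrained LL | oracle calls | $\tilde{\mathcal O}(1/\epsilon)$ |
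| [4] | smooth, single level | oracle calls, high dimension | $\Omega(1/\epsilon)$ |
| [10] | explicit quadratic programs | time | CLS-complete |
| Corollary 1 | explicit problems (3) | time | exponent $1.5$ optimal (conditional) |
| Theorem 3 | problems (3), fixed $\epsilon$ | oracle calls | $\mathcal O(\gamma^{1-\epsilon/257})$ |

### A. Contributions

All results concern the linear-quadratic class (3). In Section III, **C1)** *we reduce following a verifiable line of length $T$ to finding an $\epsilon$-stationary point, with $\gamma/\epsilon$ equal to $T^{1+\eta}$ up to a polynomial in the size of the line's description.* The reduction is unconditional, and $\eta>0$ is arbitrary.

In Section IV, **C2)** *under Assumption 1, a polynomial improvement over PBGD is equivalent to fast-forwarding every iterative computation.* Consequently, **C3)** *under Assumption 1 and the randomized Strong Exponential Time Hypothesis (SETH), the exponent $1.5$ is optimal among all randomized algorithms.*

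In Section V, **C4)** *we give a first-order method whose cost is sublinear in $\gamma$ for every fixed $\epsilon$.*

### B. Prior art

*Oracle bounds* are known for smooth optimization [4], for Goldstein stationarity [19], and for BLO [5]. First-order guarantees for linearly constrained BLO appear in [20]. Oracle lower bounds cannot answer (Q) for our class, because $\mathcal O(d_x)$ gradient calls reveal the whole instance.

*Computational hardness* is the closest earlier work. Hubáček and Yogev [13] proved cryptographic hardness of continuous local search. Fearnley, Goldberg, Hollender and Savani proved CLS-completeness of finding KKT points, first for circuits [9] and then for quadratic programs [10]; see also [7]. Tian and So [24] proved hardness of testing stationarity. These results do not identify the exponent in (Q). Ephraim et al. [8] obtained sequential hardness for verifiable lines from repeated squaring.

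We borrow several ideas. Encoding gates by variables with decreasing penalty weights follows [10], and recursive checkpoints follow [1], [11]. The cryptographic step adapts the signed line of Bitansky, Paneth and Rosen [2], using punctured programs [22] and pebbling hybrids [12]. The new ingredient is a reduction that preserves the exponent and creates no spurious approximate stationary points.

## II. Preliminaries on the Penalty Reformulation

We consider instances with $x\in\mathbb R^{d_x}$ and

$$f(x,y)=\langle a_0,x\rangle+\langle a,y\rangle,\qquad g(x,y)=\tfrac12\|y-Bx-b\|^2,\qquad \mathcal Y(x)=\mathbb R^{d_y}_+.\tag{3}$$

An instance is *admissible* if its data are rational, $\|a_0\|,\|a\|,\|B\|,\|b\|\le1$, and $\phi$ is bounded below. Throughout, $\gamma\ge1$ and $0<\epsilon\le1$.

The LL has condition number one and orthonormal constraint gradients, so Assumptions 1–5 of [16] hold. The substitution $y'=y-Bx-b$ produces the coupled constraints $-y'-Bx-b\le0$ and leaves $F_\gamma$ unchanged. Thus both settings of [16] are covered.

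Let $|I|$ be the binary length of the input, including $\gamma$ and $\epsilon$. A *solver* is a randomized algorithm that, on admissible inputs, returns with probability at least $2/3$ an $\epsilon$-stationary point of bit length $\mathrm{poly}(|I|)$. We write $z^+=\max\{z,0\}$ and call such a term a *hinge*.

**Lemma 1.** *Let the instance be admissible and put $z=Bx+b$. Then*

$$\phi(x)=\langle a_0,x\rangle+\sum_i a_iz_i^+,\qquad F_\gamma(x)=\langle a_0,x\rangle+\sum_i\psi_i(z_i),\qquad \psi_i(z)=\gamma\int_{z-a_i/\gamma}^{z}s^+\,ds.$$

*Moreover:*

1. *$\psi_i'(z)=a_i\sigma$ for some $\sigma\in[0,1]$, with $\sigma=1$ if $z>|a_i|/\gamma$ and $\sigma=0$ if $z<-|a_i|/\gamma$.*
2. *$0\le a_iz^+-\psi_i(z)\le a_i^2/(2\gamma)$.*
3. *$F_\gamma$ is $\gamma$-smooth, and $F_\gamma(0)-\inf F_\gamma<3$.*

*Proof.* The two minimizers in (2) are $(z-a/\gamma)^+$ and $z^+$. Substitution gives the formulas, items 1 and 2, and the fact that $\psi_i'$ is $\gamma$-Lipschitz. Let $\phi_0$ be $\phi$ with $b=0$. It is positively homogeneous and $|\phi-\phi_0|\le1$. Hence $\phi$ is bounded below exactly when $\phi_0\ge0$. In that case $F_\gamma(0)\le1$ and $\inf F_\gamma\ge-3/2$. ∎

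**Example 1.** Take $d_x=d_y=1$, $a=B=1$ and $a_0=b=0$. Then $F_\gamma'(x)=\gamma x$ on $[0,1/\gamma]$. The smoothness constant is exactly $\gamma$, so Theorems 1 and 3 of [16] do not hold as stated.

The following is the usual PBGD guarantee, in finite precision.

**Proposition 1.** *For an admissible instance, an $\epsilon$-stationary point is obtained by iterating a Boolean circuit $\lceil12\gamma/\epsilon\rceil$ times. The circuit can be built in time $\mathrm{poly}(|I|)$.*

*Proof.* Start at $0$, and leave $x$ unchanged if it is $\epsilon$-stationary. Otherwise round $x-\nabla F_\gamma(x)/\gamma$ to a dyadic grid, with squared error at most $\epsilon/(2\gamma^2)$. By smoothness, each such step decreases $F_\gamma$ by at least $\epsilon/(4\gamma)$. Lemma 1 bounds the number of steps. Since $\|\nabla F_\gamma\|\le2$, all iterates have polynomial bit length. ∎

## III. Encoding a Long Computation in the Penalty Function

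Section III-A states the reduction, and Section III-B constructs the hard instances.

### A. Verifiable lines

A *line instance* $\mathcal L$ has a horizon $T\ge2$, written in binary, and *states* $(t,v)$ with time $t\ge0$ and label $v\in\{\pm1\}^n$. A circuit $V$ declares each state valid or invalid. A circuit $S$ maps a state to a label. A valid state $(0,v_0)$ is given, and all states with $t\ge T$ are invalid. A *solution* is either of the following:

- an *end*: a valid state $(t,v)$ such that $(t+1,S(t,v))$ is invalid;
- a *collision*: two distinct valid states with the same time.

This is a variant of the problems in [2], [11]. Following $S$ finds an end within $T$ steps.

**Theorem 1.** *For every $\eta>0$ there is a polynomial $\mathcal P$ with the following property. Let $\mathcal L$ be a line instance, and let the rationals $\gamma\ge1$ and $\epsilon>0$ satisfy*

$$\epsilon\le\frac1{\mathcal P(|\mathcal L|)},\qquad \frac\gamma\epsilon\ge\mathcal P(|\mathcal L|)\,T^{1+\eta}.\tag{4}$$

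*Then one can build, in polynomial time, an admissible instance (3) such that every $\epsilon$-stationary point of $F_\gamma$ yields a solution of $\mathcal L$ in polynomial time.*

### B. The construction

Fix an integer $K\ge2$. Let $L$ be the least integer with $K^L\ge T$, and put $T_j=K^{L-j}$.

The construction has levels. Level $j$ stores $K$ checkpoints spaced $T_j$ steps apart and is rewarded for each valid one. Level $j+1$ works on the block that follows the latest checkpoint of level $j$. When it finishes, it pushes its result up to level $j$. The weights of consecutive levels will differ by only $\mathcal O(K)$, which is why the exponent is preserved.

*Circuits.* A *signal* is an affine function of at most one variable. A *gate* is a new variable $w$, together with two earlier signals $\ell,\ell'$, and is meant to satisfy $w=\min\{\ell,\ell'\}$. Maxima and absolute values are obtained by negation. A *lattice circuit* combines given signals, its *leaves*, using gates and negation only.

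A Boolean circuit $C$ gives a lattice circuit $\hat C$, in which AND, OR and NOT become minimum, maximum and negation. Suppose all leaves have magnitude at least $r>0$. Then each exact output has magnitude at least $r$, and its sign is the Boolean output on the signs of the leaves.

*Levels.* Level $j\le L$ has $K$ *registers* $u_{j,k}\in\mathbb R^n$. It receives a vector $s_j$ of signals whose signs are meant to spell a state. The entries of $s_1$ are constants $\pm6$ spelling $(0,v_0)$. We use two Boolean circuits:

- $V_{j,k}$ takes a state $(t,v)$ and a label $v'$, and tests whether $(t+kT_j,v')$ is valid.
- $U_j$ takes a state $(t,v)$, $K$ flags, and labels $v^1,\dots,v^K$. It returns $(t+kT_j,v^k)$ for the largest $k$ whose flag is true, and $(t,v)$ if there is none.

The gates of level $j$ compute

$$\begin{aligned}
m_{j,k}&=\min\{4,\ |u_{j,k,1}|,\dots,|u_{j,k,n}|,\ \hat V_{j,k}(s_j,10u_{j,k})\},\\
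h_{j,k}&=20m_{j,k}-50,\qquad \tilde u_{j,k,i}=\min\{h_{j,k},10u_{j,k,i}\},\\
s_{j+1}&=\max\{-6,\min\{6,\hat U_j(2s_j,h_j,\tilde u_j)\}\}.
\end{aligned}\tag{5}$$

*Rewards.* Level $j\le L$ has $K$ *ramps* $m_{j,k}-1$, each of weight $1$. For $2\le j\le L$, it also has the *pushes*

$$\min\{h_{j,K},\ 10e\,u_{j,K,i},\ 2+e\,u_{j-1,k,i}/10\},\qquad k\le K,\ i\le n,\ e=\pm1.\tag{6}$$

A final level $L+1$ has no registers and only the pushes

$$\min\{e\,\hat S_i(s_{L+1}),\ 2+e\,u_{L,k,i}/10\}.\tag{7}$$

Each push has weight $\kappa=1/(1600nK)$, and its gates belong to its level.

*Objective.* Let $d$ be the total number of scalar variables, and set

$$\Lambda=10^6K,\quad M=10^3K,\quad \nu=\frac{\kappa}{100\Lambda},\quad \delta=\frac1{200d},\quad N=\frac{4000Md}{\nu},\quad \omega=\frac\delta N,\quad E_j=\Lambda^{1-j}.$$

Gates are enforced by the function

$$\Pi(p,q)=q-H(q-p)+2H(-p)+2H(-q),\qquad H(z)=\frac1N\sum_{l=1}^N\Big(z+\delta-\frac{(2l-1)\delta}{N}\Big)^+.$$

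Writing $\kappa_\ell\in\{1,\kappa\}$ for the weight of a reward $\ell$, define

$$\Psi=\sum_{j=1}^{L+1}E_j\Big[M\sum_{w}\Pi(\ell_w-w,\ell'_w-w)+M\sum_{u}\big((u-5)^++(-u-5)^+\big)-\sum_{\ell}\kappa_\ell\,\ell^+\Big].\tag{8}$$

The inner sums run over the gates, register coordinates and rewards of level $j$. We call the middle terms *walls*. The function $\Psi$ is an affine function plus a combination of hinges, which is the form of $\phi$ in Lemma 1.

An *$\omega$-subgradient* of $\Psi$ is obtained by differentiating (8) term by term. Each hinge $z^+$ receives slope $1$ if $z>\omega$, slope $0$ if $z<-\omega$, and any slope in $[0,1]$ otherwise.

**Lemma 2.** *The function $\Psi$ is bounded below. Suppose that a point has an $\omega$-subgradient $\zeta$ with*

$$|\zeta_\xi|\le\frac{\nu E_j}{400d}\quad\text{for every level }j\text{ and every variable }\xi\text{ of that level}.\tag{9}$$

*Then a solution of $\mathcal L$ can be read from that point in polynomial time.*

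Lemma 2 is proved in Appendix A. Appendix B deduces Theorem 1 by rescaling each level.

## IV. Optimality of the $\epsilon^{-1.5}$ Rate

We say that *iteration can be fast-forwarded* if, for some $\eta>0$, a randomized algorithm does the following. Given a circuit $C:\{0,1\}^{n_0}\to\{0,1\}^{n_0}$, a string $z_0$ and an integer $T\ge1$, it outputs the $T$-th iterate $C^T(z_0)$ with probability at least $2/3$, in time $T^{1-\eta}\mathrm{poly}(|C|,\log T)$.

Exhaustive search over $n$ Boolean variables is an iteration of length $2^n$. Fast-forwarding would therefore solve satisfiability, even for circuits, in time $2^{(1-\eta)n}$ times a polynomial. This would refute randomized SETH [14].

**Assumption 1** (Sub-exponential cryptography). *There are $c\in(0,1]$ and polynomial-time constructions of the following, with security parameter $\lambda$:*

1. *an obfuscator that preserves the function computed by a circuit, and whose outputs on any two equivalent circuits of equal size $\mathrm{poly}(\lambda)$ are indistinguishable;*
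2. *an injective generator $\mathsf G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ whose output on a uniform seed is indistinguishable from uniform;*
3. *a pseudorandom function $\mathsf R:\{0,1\}^\lambda\to\{0,1\}^\lambda$ whose key can be punctured at any fixed input. The punctured key evaluates $\mathsf R$ at all other inputs. Given that key, the missing value is indistinguishable from uniform.*

*Here "indistinguishable" means that, for large $\lambda$, circuits of size $2^{\lambda^c}$ have advantage at most $2^{-\lambda^c}$.*

Item 3 follows from item 2 after decreasing $c$ [3]. Item 1 is known under sub-exponential forms of well-studied assumptions [15].

**Lemma 3.** *Suppose Assumption 1 holds. Given $C,z_0,T$, let $r=\lceil\log_2(T+1)\rceil$, and let $\lambda$ be sufficiently large with $\lambda^c\ge10(|C|+r)$. In time $\mathrm{poly}(\lambda)$ one can sample a line instance of horizon $T+1$ with the following property. Any randomized circuit of size at most $2^{\lambda^c/2}$ has probability at most $0.1$ of outputting a solution other than an end whose label begins with $C^T(z_0)$.*

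The proof is in Appendix C. We can now prove the main result.

**Theorem 2.** *Suppose Assumption 1 holds. Fix integers $\alpha\ge0$ and $\beta\ge1$, and consider admissible instances with $(\gamma,\epsilon)=(2^{\alpha k},2^{-\beta k})$, $k\in\mathbb N$. The following are equivalent.*

1. *For some $\eta>0$, a solver for these instances runs in time $(\gamma/\epsilon)^{1-\eta}\mathrm{poly}(|I|)$.*
2. *Iteration can be fast-forwarded.*

*Proof.* Proposition 1 shows that 2 implies 1.

Assume 1, with $\eta<1$. Stationarity can be checked in polynomial time, so repetition raises the solver's success probability to $0.9$. Given $C,z_0,T$, take $\lambda=\lceil(A(|C|+r))^{1/c}\rceil$ for a large constant $A$, and sample the line instance of Lemma 3. Choose the least $k$ for which (4) holds with horizon $T+1$. Then $\gamma/\epsilon\le T^{1+\eta}\mathrm{poly}(\lambda)$.

Apply Theorem 1, run the solver, and decode its output. The total time is

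$$T^{(1+\eta)(1-\eta)}\mathrm{poly}(\lambda)=T^{1-\eta^2}\mathrm{poly}(|C|,\log T).$$

For large $A$, this procedure has circuits of size at most $2^{\lambda^c/2}$. It finds a solution with probability at least $0.9$. By Lemma 3, it therefore finds $C^T(z_0)$ with probability at least $0.8$. ∎

**Corollary 1.** *Suppose Assumption 1 and randomized SETH hold, and let $\eta>0$. No solver runs in time*

1. *$\epsilon^{-1.5+\eta}\,\mathrm{poly}(|I|)$ on all admissible instances with $\gamma=\epsilon^{-0.5}$;*
2. *$\gamma^{1-\eta}\,\mathrm{poly}(|I|,1/\epsilon)$ on all admissible instances;*
3. *$\epsilon^{-1+\eta}\,\mathrm{poly}(|I|)$ on all admissible instances with $\gamma=1$.*

*Proof.* For items 1 and 3, use Theorem 2 with $(\alpha,\beta)=(1,2)$ and $(0,1)$. For item 2, let the polynomial have degree $D\ge1$ in $1/\epsilon$. Take $\beta=1$ and $\alpha\ge2D/\eta$, so that $\gamma^{1-\eta}\epsilon^{-D}\le\gamma^{1-\eta/2}$. ∎

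All three exponents match Proposition 1, and item 1 answers (Q).

**Remark 1.** Under the same assumptions, item 2 excludes any efficiently computable reformulation on which gradient descent has a $\gamma$-independent polynomial rate and from whose output an $\epsilon$-stationary point can be efficiently recovered. Item 3 shows that gradient descent has the optimal time exponent for explicit $1$-smooth piecewise quadratic functions.

## V. A Sublinear Rate at Fixed Accuracy

Theorem 2 requires $\beta\ge1$, so the accuracy tends to zero. At fixed accuracy, fewer than order $\gamma$ gradient calls suffice. The reason is that the total weight $\sum_i a_i^2\le1$ cannot be large at every length scale, and a scale of small weight can be crossed by extrapolation.

For $a_i\ne0$, give index $i$ the *weight* $a_i^2$, and let $\rho_i(x)=|(Bx+b)_i|/|a_i|$. Set

$$D=\Big\lfloor\frac{256}\epsilon\Big\rfloor+1,\quad J=\Big\lceil\frac{1200}\epsilon\Big\rceil,\quad Q=\max\Big\{J,\Big\lceil\Big(\frac{12\gamma}\epsilon\Big)^{1/D}\Big\rceil\Big\},\quad \theta=\frac{\sqrt\epsilon}{48},\quad R_k=\frac{Q^k\sqrt\epsilon}\gamma.$$

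Scale $k$ is *light* at $x$ if the indices with $\theta JR_{k-1}<\rho_i(x)\le R_k/\theta$ have total weight at most $\epsilon/64$.

The routine $\mathrm{Walk}(x,s)$ takes $s$ normalized gradient steps of length $\sqrt\epsilon/\gamma$ on $F_\gamma$, starting from $x$. It stops the entire algorithm if it meets an $\epsilon$-stationary point.

**Algorithm 1** $\mathrm{Move}(x,k)$

1. If $k=0$, return $\mathrm{Walk}(x,1)$.
2. For $r=Q,Q-1,\dots$:
   - if $r\le J$, return $\mathrm{Walk}(x,rQ^{k-1})$;
   - if scale $k$ is light at $x$, return $x+\frac rJ\big(\mathrm{Walk}(x,JQ^{k-1})-x\big)$;
   - otherwise set $x\leftarrow\mathrm{Move}(x,k-1)$.

**Theorem 3.** *On every admissible instance, in exact arithmetic, $\mathrm{Move}(0,D)$ stops at an $\epsilon$-stationary point after at most $C_\epsilon\,\gamma^{1-\epsilon/257}$ gradient calls to $f$ and $g$. The constant $C_\epsilon=(2/\epsilon)^{\mathcal O(1/\epsilon)}$ does not depend on $\gamma$, $d_x$ or $d_y$.*

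The proof is in Appendix D.

## VI. Conclusion

Under Assumption 1, a polynomial improvement over PBGD on the class (3) is equivalent to a polynomial speed-up of all iterative computation. If randomized SETH also holds, the time exponent for $\gamma=\epsilon^{-0.5}$ is exactly $1.5$. The result concerns stationarity of the penalty function, and weaker solution concepts may be cheaper. At fixed accuracy the oracle exponent of $\gamma$ is strictly below one, and we have not determined its optimal value.

## Appendix

### A. Proof of Lemma 2

Within one level, a path through the gates meets at most one input coefficient, of magnitude at most $10$, and at most one coefficient $20$. All other coefficients are $\pm1$. Hence a path from a variable of level $j$ to a signal of level $j+i$ has gain at most $200^{i+1}$. The rewards of each level have total weight at most $K+1$, and

$$\sum_{i\ge0}200^{i+1}\Lambda^{-i}\le400,\qquad (K+1)\sum_{i\ge1}200^{i+1}\Lambda^{-i}\le\tfrac14,\qquad 400(K+1)+1<M.\tag{10}$$

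*Step 1: boundedness.* Set all additive constants in (8) to zero, including those inside signals and inside $H$. This changes $\Psi$ by a bounded amount. Now $\Pi(p,q)\ge|\min\{p,q\}|$, which is the defect $\Delta_w=|w-\min\{\ell_w,\ell_w'\}|$ of the gate.

If all defects vanish, then $m_{j,k}\le0$, $h_{j,k}\le0$ and $s_j=0$, so every reward signal is nonpositive. Introduce the defects one at a time. By (10), a defect at level $j$ raises the total weighted reward by at most $400(K+1)E_j\Delta_w$. This is at most its penalty $ME_j\Delta_w$. The modified function is therefore nonnegative.

*Step 2: one gate.* Let $\chi(z)=\min\{1,(\frac12+\frac z{2\delta})^+\}$. The breakpoints of $H$ are the midpoints of $N$ equal cells of $[-\delta,\delta]$. The slope assigned to $H$ at $z$ is therefore within $\frac1{2N}+\frac\omega{2\delta}=\frac1N$ of $\chi(z)$. Replacing these slopes by $\chi$ gives the idealized partial derivatives of $\Pi$:

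$$\pi=\chi(q-p)-2\chi(-p),\qquad \pi'=1-\chi(q-p)-2\chi(-q).$$

We claim that $\pi\pi'\ge0$. By symmetry it suffices to exclude $\pi>0>\pi'$. Measure $p,q$ in units of $\delta$, and put $\sigma=\chi(q-p)$. From $\pi>0$ we get $\sigma>0$ and $p>1-\sigma$. Since $\sigma>0$, we have $\sigma\le(1+q-p)/2$, and hence $q>\sigma$. But $\pi'<0$ gives $1-\sigma<1-q$, a contradiction.

We can thus write $(\pi,\pi')=(\pi+\pi')(\theta,1-\theta)$ with $\theta\in[0,1]$. We call $\theta$ and $1-\theta$ the *shares* of the two operands. If $\pi=\pi'=0$, we give the full share to a smaller operand.

Suppose that $|\pi+\pi'|<1$. Then $0<\chi(-p)+\chi(-q)<1$, so $|\min\{p,q\}|<\delta$. If also $p\ge2\delta$, then $q-p<-\delta$, and so $\pi=0$. The same holds with the operands exchanged. Therefore

$$|w-\min\{\ell,\ell'\}|<\delta,\quad\text{and every operand with positive share is within }2\delta\text{ of }w.\tag{11}$$

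*Step 3: test directions.* Fix a point satisfying (9). A *seed* at level $j$ is either the unit vector of one gate of that level, or a vector with entries in $[-1,1]$ supported on its registers. Extend the seed to a direction as follows. Register coordinates move at the rates given by the seed. For the gates, in order, set

$$\dot w=\mathrm{seed}_w+\theta_w\dot\ell_w+(1-\theta_w)\dot\ell'_w.$$

Rates vanish at levels before $j$. They have magnitude at most $200^{i+1}$ at level $j+i$.

Along this direction, the idealized derivative of the term $\Pi$ of a gate is $-(\pi_w+\pi'_w)\,\mathrm{seed}_w$. At level $j+i$, the actual derivative differs from it by at most $10\cdot200^{i+1}/N$. By (10), these errors contribute at most $4000MdE_j/N=\nu E_j$ in total. By (9) and (10), the inner product of $\zeta$ with the direction has magnitude at most $\nu E_j$. Dividing by $E_j$ gives

$$\Big|-M\sum_w(\pi_w+\pi_w')\,\mathrm{seed}_w+M\sum_u\mu_u\dot u-\sum_{\ell}\frac{E_{\mathrm{level}(\ell)}}{E_j}\kappa_\ell\sigma_\ell\dot\ell\,\Big|\le2\nu.\tag{12}$$

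Here $\mu_u$ is the slope of the wall at $u$, and $\sigma_\ell\in[0,1]$ is the slope of the hinge $\ell^+$.

The last sum has magnitude at most $400(K+1)$. Seeding one gate thus gives $|\pi_w+\pi'_w|<1$, so (11) holds at every gate. Seeding one register coordinate gives $|\mu_u|<1$, so $|u|\le5+\omega$.

Since $2d\delta=0.01$, induction over the gates gives two facts for every lattice circuit.

- **(F1)** Its output is within $0.01$ of the exact output on the current values of its leaves.
- **(F2)** Under a register seed, the rate of its output is a convex combination of the rates of signed leaves $\pm\ell$ whose values are within $0.01$ of the output.

*Step 4: every register is settled.* Call register $(j,k)$ *low* if $m_{j,k}\le2$, and *high* if $m_{j,k}\ge3$. We prove by induction on $j\le L+1$ that:

> The entries of $s_j$ have magnitude at least $5.99$, spell a valid state $(t_j,v_j)$, and have rate zero under every register seed.

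This is clear for $j=1$. Assume it for some $j\le L$, and write $m=m_{j,k}$ and $u=u_{j,k}$. Facts (F1) and (F2) give the following.

- **(a)** If $m\ge0.99$, then $|u_i|\ge m-0.01$ for all $i$, and $(t_j+kT_j,\operatorname{sign}u)$ is valid.
- **(b)** If that state is valid and $|u_i|\ge3$ for all $i$, then the register is not low.
- **(c)** If $0.99\le m\le3$, then $\dot m$ is a convex combination of the numbers $\operatorname{sign}(u_i)\dot u_i$ with $|u_i|\le3.01$.

For (c), note that the other leaves, namely $4$, $10u_i$ and the entries of $s_j$, all have magnitude at least $4$.

Suppose that $2<m<3$. Seed $\dot u_i=\operatorname{sign}u_i$ on the coordinates of this register with $|u_i|\le3.01$. In (12), the walls contribute zero. The register's own ramp contributes exactly $1$ to the last sum, by (c). The other ramps of level $j$ have rate zero. The pushes of level $j$ contribute at most $2nK\kappa\cdot200=1/4$ in magnitude, and later levels contribute at most $1/4$ by (10). This contradicts (12). Hence every register of level $j$ is low or high.

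It follows that $|h_{j,k}|\ge10$, with positive sign exactly for the high registers. Every $\tilde u_{j,k,i}$ has magnitude at least $9.99$, and for a high register it has the sign of $u_{j,k,i}$. Regard $2s_j$, $h_j$, $\tilde u_j$ and the constants $\pm6$ as the leaves of $s_{j+1}$.

By (F1), the entries of $s_{j+1}$ are within $0.01$ of $\pm6$. They spell the state of the last high register, or $(t_j,v_j)$ if there is none. This state is valid by (a). The only signed leaves near these entries are the constants, so (F2) shows that their rates vanish. This completes the induction.

*Step 5: reading a solution.* Register $(1,K)$ is low, because no state at time $K^L$ is valid. Let $j\le L$ be the largest index such that $(1,K),\dots,(j,K)$ are all low. Let $k<K$ be the index of the last high register of level $j$, with $k=0$ if there is none. Then $t_{j+1}=t_j+kT_j$, and register $(j,k+1)$ is low. Write $u=u_{j,k+1}$, $m=m_{j,k+1}$ and $t^*=t_j+(k+1)T_j$.

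Define a label $v^*$ as follows.

- If $j<L$, register $(j+1,K)$ is high. Put $v^*=\operatorname{sign}u_{j+1,K}$. By (a), this label is valid at time $t_{j+1}+KT_{j+1}=t^*$.
- If $j=L$, put $v^*=S(t_{L+1},v_{L+1})$. Here $t^*=t_{L+1}+1$, so if $(t^*,v^*)$ is invalid we have found an end.

We may therefore assume that $(t^*,v^*)$ is valid. If $m\ge0.99$ and $\operatorname{sign}u\ne v^*$, then (a) gives a collision. We show that no other case is possible.

By (b), some coordinate has $v_i^*u_i<3$. Seed only that coordinate, with $\dot u_i=v_i^*$. The terms of (12) are as follows.

- The wall has $\mu_{u_i}\dot u_i\le0$.
- The register's own ramp has slope zero if $m<0.99$. Otherwise $\operatorname{sign}u=v^*$, and its rate is nonnegative by (c).
- The other ramps of level $j$ have rate zero. Its pushes have slope zero, because $h_{j,K}\le-10$.
- Since $\dot s_{j+1}=0$, all later rewards have rate zero, except possibly the two pushes of level $j+1$ that read $u_i$.
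- The push with $e=-v_i^*$ has value at most $-5.9$, so its slope is zero.
- In the push with $e=v_i^*$, the last entry lies in $[1.49,2.51]$ and the others exceed $5.9$. By (F1) and (F2), it has slope $1$ and rate $1/10$.

The expression inside the absolute value in (12) is thus at most $-\kappa/(10\Lambda)=-10\nu$, a contradiction. All the states used above can be read from the point in polynomial time. ∎

### B. Proof of Theorem 1

Choose a constant $K\ge\max\{2,10^{6/\eta}\}$. Then $\Lambda^L\le(KT)^{1+\eta}$. Let $d_y$ be the number of hinges in (8), and set

$$P=\max\{2M/\omega,\ 400d/\nu,\ 300d_y\}.$$

These quantities are polynomial in $|\mathcal L|$. Choose $\mathcal P$ so that $\mathcal P(|\mathcal L|)\ge4P^8K^{1+\eta}$. Let $\vartheta$ be a power of two in $[P^4\sqrt\epsilon,2P^4\sqrt\epsilon]$. By (4),

$$\vartheta\le1,\qquad \vartheta^2\Lambda^L\le\gamma.$$

Put $r_j=\min\{1,E_j/\vartheta\}$. This sequence is nonincreasing, and for $j\le L+1$,

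$$E_j\le r_j\le1,\qquad E_j/r_j^2=\max\{E_j,\vartheta^2/E_j\}\le\gamma.\tag{13}$$

For each variable $\xi$ of level $j$, introduce the UL variable $x_\xi=r_j\xi$. A hinge of level $j$ has the form $\hat a\,\hat z^+$ with $|\hat a|\le2ME_j$. Its argument $\hat z$ involves at most two variables, from levels $j-1$ and $j$. Its coefficients and constant term have magnitude at most $200$. Create an LL coordinate $i$ with

$$(Bx+b)_i=\frac{r_j\hat z}{P},\qquad a_i=\frac{\hat a}{P^2r_j}.$$

Choose $a_0$ so that $\phi=\Psi/P^3$ up to an additive constant.

By (13), $|a_i|\le2M/P^2$, and the entries of $B$ and $b$ have magnitude at most $200/P$. In the linear part of $\Psi$, a variable of level $j$ has a coefficient of magnitude at most $21MdE_j$. The entries of $a_0$ therefore have magnitude at most $21Md/P^3$. By the choice of $P$, all four norms are at most one. Lemma 2 shows that $\phi$ is bounded below, so the instance is admissible.

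Let $x$ be $\epsilon$-stationary. By Lemma 1, the slope of a hinge in $\nabla F_\gamma(x)$ can differ from its ordinary slope only when

$$|\hat z|\le\frac{P|a_i|}{\gamma r_j}\le\frac{2M}{P}\cdot\frac{E_j}{\gamma r_j^2}\le\omega.$$

Hence $\zeta_\xi=P^3r_j\,\partial F_\gamma(x)/\partial x_\xi$ defines an $\omega$-subgradient of $\Psi$. It satisfies

$$|\zeta_\xi|\le\frac{P^3E_j\sqrt\epsilon}{\vartheta}\le\frac{E_j}P\le\frac{\nu E_j}{400d}.$$

Lemma 2 now gives a solution of $\mathcal L$. ∎

### C. Proof of Lemma 3

Write $z_t=C^t(z_0)$, and identify bits with signs. Sample a key for $\mathsf R$, and consider the following program on inputs $(t,z,\tau)$:

> If $t\le T$ and $\tau=\mathsf R(t,z)$, accept and output $\big(C(z),\mathsf R(t+1,C(z))\big)$. Otherwise reject and output zeros.

Pad this program, and all its variants below, to a common size $\mathrm{poly}(\lambda)$. Its obfuscation defines $V$ and $S$ on labels $(z,\tau)$. The initial label is $(z_0,\mathsf R(0,z_0))$.

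Call a valid state *forged* if $z\ne z_t$. Every end has time $T$. Every collision contains a forged state, because $(t,z)$ determines $\tau$. It suffices to bound the probability that the output contains a forged state.

For a set $Z$ of at most $r+1$ times, let *program $Z$* additionally reject all inputs with $t\in Z$ and $z\ne z_t$. It stores the strings $z_t$ for $t\in Z$.

*One move.* Suppose that $t\notin Z$, that $|Z|\le r$, and that either $t=0$ or $t-1\in Z$. We pass from program $Z$ to program $Z\cup\{t\}$ by rejecting the strings $z^*\ne z_t$ at time $t$, one at a time, in lexicographic order. Each intermediate program needs to store only $z_t$ and a threshold in addition.

Fix $z^*$. No intermediate program evaluates $\mathsf R(t,z^*)$ to form its output. For $t=0$ this is immediate. For $t\ge1$, it holds because the only string accepted at time $t-1$ is $z_{t-1}$. The initial label does not use this value either. We make four changes.

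1. Puncture the key at $(t,z^*)$. Replace the test at that point by $\mathsf G(\tau)=Y$, where $Y=\mathsf G(\mathsf R(t,z^*))$ is stored. Injectivity makes the new program equivalent, so obfuscation hides the change.
2. Replace $\mathsf R(t,z^*)$ in the definition of $Y$ by a uniform string. This uses security of the punctured key.
3. Replace $Y$ by a uniform string. This uses security of $\mathsf G$.
4. Restore the key and reject $(t,z^*)$ outright. Except with probability $2^{-\lambda}$, the string $Y$ is outside the range of $\mathsf G$. In that case the programs are equivalent, and obfuscation hides the change.

Thus the instances from programs $Z$ and $Z\cup\{t\}$, including their initial labels, can be distinguished with advantage at most $5\cdot2^{n_0}2^{-\lambda^c}$.

*Reaching a given time.* We may add or remove $t$ whenever $t-1$ is present, where $-1$ is regarded as always present. To toggle a time at distance at most $2^r$ from a present time, recursively toggle the midpoint, then the target, and then the midpoint again [1]. Starting from the empty set, this reaches $\{t\}$ for any $t\le T$. It uses at most $3^r$ moves and sets of size at most $r+1$.

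Under program $\{t\}$, no forged state at time $t$ exists. A distinguisher that stores $z_t$ can run the given circuit and test for such a state. The probability of a forgery at time $t$ in the original instance is therefore at most $5\cdot3^r2^{n_0}2^{-\lambda^c}$. Summing over at most $2^r$ times gives

$$5\cdot6^r\,2^{n_0}\,2^{-\lambda^c}\le0.1,$$

since $n_0\le|C|$ and $\lambda^c\ge10(|C|+r)$. ∎

### D. Proof of Theorem 3

We have $a=\nabla_yf$ and $Bx+b=-\nabla_yg(x,0)$. Hence $\nabla F_\gamma$ and the lightness test each cost $\mathcal O(1)$ gradient calls. By smoothness, a walk of total length $R$ that does not stop decreases $F_\gamma$ by at least $\sqrt\epsilon R/2$.

*Step 1: progress.* We claim that a completed call $\mathrm{Move}(x,k)$ moves by at most $R_k$ and decreases $F_\gamma$ by at least $\sqrt\epsilon R_k/4$. By induction on $k$, it suffices to prove that an extrapolation moves by at most $rR_{k-1}$ and decreases $F_\gamma$ by at least $\sqrt\epsilon\,rR_{k-1}/4$.

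Let $h$ be the displacement of the walk, and put $R=JR_{k-1}$ and $\lambda=r/J>1$. Then $\|h\|\le R$ and $\lambda R=rR_{k-1}\le R_k$. With $z=Bx+b$ and $p=Bh$, define

$$\Delta_i=\psi_i(z_i+\lambda p_i)-\psi_i(z_i)-\lambda\big(\psi_i(z_i+p_i)-\psi_i(z_i)\big).$$

Lemma 1 gives three bounds:

- $|\Delta_i|\le\lambda|a_i||p_i|$;
- $\Delta_i=0$ if $|z_i|>\lambda|p_i|+|a_i|/\gamma$;
- $|\Delta_i|\le2\lambda a_i^2(\rho_i+1/\gamma)$.

The third holds because $s\mapsto\psi_i(z_i+s)$ is uniformly within $a_i^2(\rho_i+1/\gamma)$ of the homogeneous function $a_is^+$.

Split the indices into three groups.

- Those with $\rho_i\le\theta R$ contribute at most $4\theta\lambda R$, since $\theta R\ge1/\gamma$.
- Those with $\rho_i>R_k/\theta$ and $\Delta_i\ne0$ satisfy $|a_i|\le2\theta\lambda|p_i|/R_k$. They contribute at most $2\theta\lambda^2R^2/R_k\le2\theta\lambda R$.
- The rest contribute at most $\sqrt\epsilon\,\lambda R/8$, by lightness and the Cauchy–Schwarz inequality.

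Thus $\sum_i|\Delta_i|\le\sqrt\epsilon\,\lambda R/4$. The extrapolation decreases $F_\gamma$ by at least $\sqrt\epsilon\,\lambda R/2-\sqrt\epsilon\,\lambda R/4$, as required.

A completed call $\mathrm{Move}(0,D)$ would decrease $F_\gamma$ by at least $Q^D\epsilon/(4\gamma)\ge3$. Lemma 1 excludes this, so the algorithm stops at an $\epsilon$-stationary point.

*Step 2: the recursion never reaches $k=0$.* Suppose that it does, at a point $x^*$. For each $k=1,\dots,D$, the active call with parameter $k-1$ began at a point $x_k$ where scale $k$ was not light. By Step 1, $\|x^*-x_k\|\le R_{k-1}$. Therefore

$$\sum_i a_i^2\big(\rho_i(x^*)-\rho_i(x_k)\big)^2\le R_{k-1}^2.$$

The indices whose $\rho_i$ changed by more than $12R_{k-1}/\sqrt\epsilon$ have weight at most $\epsilon/144$. Since $\theta J\ge25/\sqrt\epsilon$, indices of total weight greater than $\epsilon/128$ satisfy

$$13R_{k-1}/\sqrt\epsilon<\rho_i(x^*)\le60R_k/\sqrt\epsilon.$$

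As $Q\ge5$, each index lies in at most two of these $D$ intervals. Hence $D\epsilon/128<2$, contradicting the choice of $D$.

*Step 3: cost.* There are at most $Q^{D-k}$ calls with parameter $k\ge1$. Each performs at most one walk, of at most $JQ^{k-1}$ steps. Every lightness test either starts a new call or is the last test of the current one. The total cost is therefore $\mathcal O(DJQ^{D-1})\le C_\epsilon\gamma^{1-1/D}$. Finally, $1/D\ge\epsilon/257$. ∎
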